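\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tcolorbox}
\usepackage{cite}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\tcbset{colback=blue!5!white,colframe=blue}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\rb}{\bar r}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\That}{\widehat{\mathcal T}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{\LARGE\bf A Short Proof of the Robust Q-Learning Bound\\ under Corrupted Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maity and Mitra showed that synchronous Q-learning with trimmed-mean reward estimates has $\ell_\infty$-error $\tilde O(1/\sqrt T)+O(\sqrt\varepsilon)$ after $T$ iterations, even if an adversary rewrites an $\varepsilon$-fraction of the rewards. Their proof combines an almost-sure bound on the iterates, martingale concentration, an induction over all past errors, and a theorem of Lugosi and Mendelson on the trimmed mean. We prove the same bound for the same algorithm without these ingredients. The dynamics are handled by a deterministic one-step recursion, and the trimmed mean by one Chernoff bound applied to three functions. The only concentration result we quote is Hoeffding's inequality for independent variables. The proof has explicit constants and covers arbitrary initializations and heavy-tailed rewards of bounded variance.
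\end{abstract}

\section{Introduction}
In reinforcement learning, an agent learns to act in an unknown Markov decision process (MDP) from the rewards and transitions it observes. Q-learning~\cite{watkins} averages these observations into a table of value estimates, so a few falsified rewards can move the table arbitrarily far. Maity and Mitra~\cite{MM} remedy this by replacing each reward with a thresholded trimmed mean of the rewards seen so far. Their main result~\cite[Theorem~4]{MM} says that corrupting an $\varepsilon$-fraction of the rewards then adds only $O(\sqrt\varepsilon)$ to the error. Much of their proof deals with the interaction between the adversary and the sampling noise, while the guarantee for the trimmed mean is imported from~\cite{LM}. This raises two questions.
\begin{tcolorbox}
\emph{Q1. Can the sampling noise be analyzed without any reference to the adversary?}\\
\emph{Q2. Is there a short proof that includes the analysis of the trimmed mean?}
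\end{tcolorbox}

\textbf{Contributions.} We answer both questions affirmatively. The algorithm and the rate belong to~\cite{MM}; our contribution is the proof in Section~\ref{sec:proof}.

$\bullet$ \textbf{No Martingales and No Bound on the Iterates.} Lemma~\ref{lem:dec} bounds the error, on every sample path, by averaged Bellman residuals at the fixed point. The transition noise in these residuals is i.i.d.\ and does not depend on the attack, so Hoeffding's inequality applies directly.

$\bullet$ \textbf{A Short Analysis of the Trimmed Mean.} Lemma~\ref{lem:trim} proves the required estimation bound from Markov's inequality. One pointwise inequality controls the bias and the fluctuations of the truncated samples together. The proof allows the reward distributions to have atoms.

$\bullet$ \textbf{The Full Statement.} One argument covers bounded rewards, the heavy-tailed extension in~\cite[Section~6]{MM}, and every initial table. The proof in~\cite{MM} is written for the zero table.

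\textbf{Related Work.} Our treatment of the dynamics combines two known ideas. The first is to evaluate the noise at the fixed point, as Wainwright~\cite{wainwright} does. He uses monotonicity to sandwich the error between two auxiliary processes, and his sandwich also yields the bound in Lemma~\ref{lem:dec}. The second is to subtract an averaged noise sequence from the iterate. Such sequences appear in~\cite{tsitsiklis}; we follow Bravo and Cominetti~\cite{bravo} and the recent elementary analysis of Chandak~\cite{chandak}. The latter works with martingale noise that depends on the iterate, and so uses Azuma--Hoeffding together with control of the iterates. When the two ideas are combined, neither the sandwich nor the martingale is needed. Sharper dependence on the discount factor is known for uncorrupted Q-learning, through longer arguments~\cite{li,peng}.

The estimator is due to Lugosi and Mendelson~\cite{LM}, and we keep their idea of replacing the random cutoffs by deterministic ones. Their proof is written for continuous distributions. It locates each cutoff between two quantiles, applies Bernstein's inequality, and estimates the truncation bias separately. We instead bound the exponential of a truncation by a quadratic, an idea that comes from Catoni~\cite{catoni}. See~\cite{OOR} for a detailed study of trimmed means. Later work of Maity and Mitra~\cite{MMasync,MMbatch} treats other algorithms under asynchronous sampling and continues to build on~\cite{LM}.

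\section{Background and Problem Formulation}
\label{sec:model}
\textbf{MDP Model.} Let $\mc S$ and $\mc A$ be finite sets of states and actions, $P$ a transition kernel, and $\gamma\in(0,1)$ a discount factor. The random reward $r(s,a)$ has mean $R(s,a)$. We assume that, for some $\rb\ge1$ and all $(s,a)$,
\begin{equation}\label{eq:moments}
|R(s,a)|\le\rb,\qquad \operatorname{Var}\big(r(s,a)\big)\le\rb^2 .
\end{equation}
This includes both reward models of~\cite{MM}: rewards bounded by $\rb$, and rewards with means bounded by $B$ and variances by $\sigma^2$, where $\rb=\max\{B,\sigma\}$. The optimal state-action value function $Q^*$ is the unique solution of the Bellman equation
\begin{equation}\label{eq:bellman}
Q^*(s,a)=R(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}[V^*(s')],\qquad V^*(s)\triangleq\max_{a\in\mc A}Q^*(s,a).
\end{equation}
Taking norms in~\eqref{eq:bellman} gives $\norm{V^*}\le\norm{Q^*}\le\rb/(1-\gamma)$.

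\textbf{Synchronous Sampling.} At each time $t=0,1,\dots$ and for each $(s,a)$, a generative model draws a next state $s_t(s,a)\sim P(\cdot|s,a)$ and a copy $r_t(s,a)$ of $r(s,a)$. Draws at different times are independent.

\textbf{Strong-Contamination Attack Model.} The learner sees the true next states, but sees $y_t(s,a)$ in place of $r_t(s,a)$. An adversary chooses these values subject to one constraint: for every $(s,a)$ and every $M\ge1$, at most $\varepsilon M$ of the indices $t<M$ have $y_t(s,a)\ne r_t(s,a)$.

\begin{tcolorbox}
\begin{problem}
Let $Q_t$ be the iterates of the algorithm of~\cite{MM}, and let $d_t\triangleq\norm{Q_t-Q^*}$. Given $T$ and $\delta\in(0,1)$, bound $d_T$ with probability at least $1-\delta$ under any such attack.
\end{problem}
\end{tcolorbox}

\section{Motivation}
The proof in~\cite{MM} compares the sampled Bellman update with its expectation \emph{at the current iterate}. The resulting noise depends on $Q_t$, and hence on the attack. It must therefore be treated as a martingale difference, which in turn calls for an almost-sure bound on $Q_t$. The outcome is an inequality relating $d_{t+1}$ to all of $d_0,\dots,d_t$, which is solved by strong induction.

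These steps can be avoided because the sampled Bellman operator is already a contraction. Whatever reward it contains cancels when the operator is applied to two tables and the results are subtracted. It is then enough to know how far the operator moves the single deterministic table $Q^*$.

\section{The \texorpdfstring{$\varepsilon$}{epsilon}-Robust Q-Learning Algorithm}
We recall the algorithm of~\cite{MM}. Its inputs are a table $Q_0$, a step-size $\alpha\in(0,1]$, and $\varepsilon,\delta,T$. It calls the trimmed mean with confidence parameter $\delta_1=\delta/(2|\mc S||\mc A|T)$. Throughout, we write
\[
L\triangleq\log\frac4{\delta_1}=\log\frac{8|\mc S||\mc A|T}{\delta}>2,
\qquad
\phi_{\ell,u}(x)\triangleq\min\{\max\{x,\ell\},u\}.
\]
Note that $\phi_{\ell,u}(x)$ is non-decreasing in both $\ell$ and $u$.

$\bullet$ \textbf{Trimmed-Mean Estimator.} Given $Z_1,\dots,Z_M$, put $N=\lfloor M/2\rfloor$ and $\zeta=8\varepsilon+24L/M$. Sort the first block $Z_1,\dots,Z_N$ in non-decreasing order, and let $\ell$ and $u$ be its entries of ranks $\lceil\zeta N\rceil$ and $\lfloor(1-\zeta)N\rfloor$. The estimate is the truncated average of the second block,
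\[
\texttt{TRIM}[Z_1,\dots,Z_M]=\frac1N\sum_{i=N+1}^{2N}\phi_{\ell,u}(Z_i).
\]
Rounding is left implicit in~\cite{MM}, and our proof works with the ranks rounded either way. For large $\zeta$ the ranks may cross or be out of range. Any real output is then allowed, since we use the formula only when $\zeta\le1/4$.

$\bullet$ \textbf{Thresholding and Update.} At time $t$, for every $(s,a)$, the algorithm sets
\[
\tilde r_t(s,a)=\phi_{-G_t,G_t}\big(\texttt{TRIM}[y_0(s,a),\dots,y_t(s,a)]\big),
\qquad
G_t=\begin{cases}2\rb,&t\le\lceil2L\rceil,\\ \rb+C\rb\big(\sqrt{L/t}+\sqrt\varepsilon\big),&t>\lceil2L\rceil.\end{cases}
\]
In~\cite{MM}, $C$ is the universal constant from the guarantee of~\cite{LM}; here any constant $C\ge0$ will do. The table is then updated by
\begin{equation}\label{eq:update}
Q_{t+1}=(1-\alpha)Q_t+\alpha\That_tQ_t,\qquad
(\That_tQ)(s,a)\triangleq\tilde r_t(s,a)+\gamma\max_{a'\in\mc A}Q(s_t(s,a),a').
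\end{equation}

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
(\textbf{Robust Q-learning bound}) Assume~\eqref{eq:moments}. Let $\varepsilon\in[0,1/16)$, $\delta\in(0,1)$ and $\alpha\in(0,1]$, and put $c=2C+10$. For every $Q_0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
d_T\le\big(1-\alpha(1-\gamma)\big)^Td_0+\frac{\rb\sqrt{2\alpha L}}{(1-\gamma)^2}
+\frac{c\,\rb}{1-\gamma}\Big(10\alpha\sqrt{LT}+3\sqrt\varepsilon\Big).
\end{equation}
In particular, for the step-size $\alpha=\frac{\log T}{(1-\gamma)T}$,
\begin{equation}\label{eq:rate}
d_T\le\frac{d_0}{T}+O\left(\frac{\rb}{(1-\gamma)^{5/2}}\,\frac{\log T}{\sqrt T}\sqrt{\log\frac{|\mc S||\mc A|T}{\delta}}+\frac{\rb\sqrt\varepsilon}{1-\gamma}\right).
\end{equation}
\end{theorem}
\end{tcolorbox}

\textbf{Discussion.} The bound~\eqref{eq:rate} is~\cite[Theorem~4]{MM}, together with its extension to unbounded rewards. The event on which we prove it is defined by the clean samples alone. On that event the bound holds for all attacks and all $Q_0$ at once, even for an adversary who sees future samples.

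\begin{remark}
The condition $\alpha\le1$ is implicit in~\cite{MM}, whose proof treats the powers of $1-\alpha$ as non-negative. Some such condition is necessary. Take one action, zero rewards, no attack, and two states that both lead to state~$1$, and start from $Q_0=(0,d_0)$. The second entry of $Q_T$ is $(1-\alpha)^Td_0$ plus a term that does not depend on $d_0$. If $\alpha\ge2$ and $T\ge2$, this violates~\eqref{eq:rate} for large $d_0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
We average the Bellman residuals at $Q^*$. Let $W_0=0$ and
\begin{equation}\label{eq:W}
W_{t+1}=(1-\alpha)W_t+\alpha\big(\That_tQ^*-Q^*\big),\qquad w\triangleq\max_{0\le t\le T}\norm{W_t}.
\end{equation}

\begin{lemma}\label{lem:dec}
(\textbf{Error Decomposition}) Let $\rho=1-\alpha(1-\gamma)$. On every sample path,
\[
d_T\le\rho^Td_0+\frac{w}{1-\gamma}.
\]
\end{lemma}
\begin{proof}
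By~\eqref{eq:update} and~\eqref{eq:W},
\[
Q_{t+1}-Q^*-W_{t+1}=(1-\alpha)(Q_t-Q^*-W_t)+\alpha\big(\That_tQ_t-\That_tQ^*\big).
\]
The reward cancels in the last bracket, which therefore has norm at most $\gamma d_t$. Put $x_t=\norm{Q_t-Q^*-W_t}$, so that $x_0=d_0$ and $d_t\le x_t+w$ for $t\le T$. Taking norms gives $x_{t+1}\le\rho x_t+\alpha\gamma w$. Hence $x_T\le\rho^Td_0+\gamma w/(1-\gamma)$, and adding $w$ proves the claim.
\end{proof}

It remains to bound $w$. By the Bellman equation~\eqref{eq:bellman}, $\That_kQ^*-Q^*=\mc D_k+\mc E_k$, where
\[
\mc D_k(s,a)\triangleq\gamma V^*(s_k(s,a))-\gamma\,\E_{s'\sim P(\cdot|s,a)}[V^*(s')],\qquad \mc E_k\triangleq\tilde r_k-R.
\]
Thus, with $\lambda_{t,k}\triangleq\alpha(1-\alpha)^{t-1-k}$,
\begin{equation}\label{eq:weights}
W_t=\sum_{k<t}\lambda_{t,k}(\mc D_k+\mc E_k),\qquad 0\le\lambda_{t,k}\le\alpha,\qquad\sum_{k<t}\lambda_{t,k}\le1.
\end{equation}

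\noindent$\bullet$ \textbf{Bounding the Effect of Noise.} Hoeffding's inequality~\cite[Theorem~2]{hoeffding} states that if $Y_k$ are finitely many independent centered variables, and $Y_k$ lies in an interval of length $b_k$, then $|\sum_kY_k|\le(\frac L2\sum_kb_k^2)^{1/2}$ with probability at least $1-2e^{-L}$.

Fix $(s,a)$ and $t$. The variables $\lambda_{t,k}\mc D_k(s,a)$, $k<t$, meet these conditions with $b_k=2\lambda_{t,k}\rb/(1-\gamma)$, and $\sum_k\lambda_{t,k}^2\le\alpha$ by~\eqref{eq:weights}. So, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:noise}
\Big|\sum_{k<t}\lambda_{t,k}\mc D_k(s,a)\Big|\le\frac{\rb\sqrt{2\alpha L}}{1-\gamma}.
\end{equation}

\noindent$\bullet$ \textbf{Bounding the Effect of Contamination.} The attack enters $W_t$ only through the reward errors $\mc E_k$. We control them with the following form of the guarantee of~\cite{LM}.

\begin{lemma}\label{lem:trim}
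(\textbf{Trimmed-Mean Bound}) Let $X_1,\dots,X_M$ be independent copies of a variable $X$ with mean $\mu$ and variance at most $\rb^2$, and suppose that $\zeta=8\varepsilon+24L/M\le1/4$. With probability at least $1-6e^{-L}$, every sequence $Z_1,\dots,Z_M$ that differs from $X_1,\dots,X_M$ in at most $\varepsilon M$ places satisfies
\[
\big|\textup{\texttt{TRIM}}[Z_1,\dots,Z_M]-\mu\big|\le10\,\rb\sqrt\zeta .
\]
\end{lemma}
\begin{proof}
The estimator commutes with increasing affine maps. After applying $x\mapsto(x-\mu)\sqrt\zeta/(2\rb)$, we may assume that $\E X=0$ and $\E X^2\le\zeta/4$, and we must show that $|\texttt{TRIM}|\le5\zeta$. Put $h=\zeta N$. Since $h\ge\zeta(M-1)/2=4\varepsilon M+12L-\zeta/2$ and $L>2$,
\begin{equation}\label{eq:slack}
\varepsilon M+L+2\le h/4 .
\end{equation}
Counted from its own end of the sorted block, each of the cutoffs $\ell\le u$ has rank within $2$ of $h$. We use nothing else about them, and this description is preserved when all signs are changed. It is therefore enough to prove that $\texttt{TRIM}\le5\zeta$ with probability at least $1-3e^{-L}$.

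Choose a quantile $q$ with $\PP(X<q)\le2\zeta\le\PP(X\le q)$. Chebyshev's inequality gives $\PP(|X|>1)\le\zeta/4$, which forces $|q|\le1$. For every real $x$,
\begin{equation}\label{eq:pointwise}
e^{\phi_{q,1}(x)}\le1+x+x^2+2\cdot\ind{x<q}.
\end{equation}
Indeed, on $[q,1]$ this is the inequality $e^x\le1+x+x^2$, valid for all $x\le1$. Elsewhere the left side is at most $e$ and the right side is at least $11/4$.

For any bounded $f$ we have $(\E e^{f(X)})^N\le\exp\big(N(\E e^{f(X)}-1)\big)$. By Markov's inequality, the sum of $f(X_i)$ over a block of $N$ samples is therefore at most $N(\E e^{f(X)}-1)+L$, with probability at least $1-e^{-L}$. We apply this to three functions, using~\eqref{eq:pointwise} for the last:
\begin{align*}
f(x)&=\ind{x>1}: & \E e^{f(X)}-1&=(e-1)\,\PP(X>1)\le\zeta/2,\\
f(x)&=-\ind{x\le q}: & \E e^{f(X)}-1&=-(1-1/e)\,\PP(X\le q)\le-5\zeta/4,\\
f(x)&=\phi_{q,1}(x): & \E e^{f(X)}-1&\le\E X^2+2\,\PP(X<q)\le17\zeta/4.
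\end{align*}
Thus, with probability at least $1-3e^{-L}$,
\[
\sum_{i=1}^{N}\ind{X_i>1}\le\frac h2+L,\qquad
\sum_{i=1}^{N}\ind{X_i\le q}\ge\frac{5h}4-L,\qquad
\sum_{i=N+1}^{2N}\phi_{q,1}(X_i)\le\frac{17h}4+L.
\]
Now change at most $\varepsilon M$ samples in any way. By~\eqref{eq:slack}, the first block has fewer than $h-2$ entries above $1$, and at least $h+2$ entries at or below $q$. Hence $u\le1$ and $\ell\le q$, so $\phi_{\ell,u}\le\phi_{q,1}$. Each changed sample moves the third sum by at most $2$. Using~\eqref{eq:slack} once more,
\[
N\cdot\texttt{TRIM}\le\sum_{i=N+1}^{2N}\phi_{q,1}(Z_i)\le\frac{17h}4+L+2\varepsilon M\le5h=5\zeta N.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $\zeta_k=8\varepsilon+24L/(k+1)$. For every $(s,a)$, apply~\eqref{eq:noise} for each $1\le t\le T$, and apply Lemma~\ref{lem:trim} to $r_0(s,a),\dots,r_k(s,a)$ for each $k<T$ with $\zeta_k\le1/4$. The total failure probability is at most $8|\mc S||\mc A|Te^{-L}=\delta$. Suppose that none of these bounds fails.

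The thresholds satisfy $\rb\le G_k\le(C+2)\rb$, because $\sqrt{1/2}+\sqrt{1/16}<1$. In particular $[-G_k,G_k]$ contains $R(s,a)$, so thresholding cannot increase the distance to $R(s,a)$. Hence $\norm{\mc E_k}\le10\rb\sqrt{\zeta_k}$ if $\zeta_k\le1/4$. If $\zeta_k>1/4$, then $\norm{\mc E_k}\le G_k+\rb\le(2C+6)\rb\sqrt{\zeta_k}$. In both cases,
\[
\norm{\mc E_k}\le c\,\rb\sqrt{\zeta_k}\le c\,\rb\Big(5\sqrt{L/(k+1)}+3\sqrt\varepsilon\Big).
\]
Insert this and~\eqref{eq:noise} into~\eqref{eq:weights}. Since $\sum_{k<T}(k+1)^{-1/2}\le2\sqrt T$, we get
\[
w\le\frac{\rb\sqrt{2\alpha L}}{1-\gamma}+c\,\rb\Big(10\alpha\sqrt{LT}+3\sqrt\varepsilon\Big),
\]
and Lemma~\ref{lem:dec} gives~\eqref{eq:explicit}.

Finally, let $\alpha=\log T/((1-\gamma)T)$. Then $\rho^T\le e^{-\alpha(1-\gamma)T}=1/T$, so
\[
d_T\le\frac{d_0}T+\frac{\rb\sqrt{2L\log T}}{(1-\gamma)^{5/2}\sqrt T}+\frac{10c\,\rb\sqrt L\,\log T}{(1-\gamma)^2\sqrt T}+\frac{3c\,\rb\sqrt\varepsilon}{1-\gamma}.
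\]
As $\alpha>0$, we have $T\ge2$. Hence $\sqrt{\log T}\le2\log T$ and $L\le4\log(|\mc S||\mc A|T/\delta)$, which gives~\eqref{eq:rate}.
\end{proof}

\section{Conclusion}
The robust Q-learning bound of Maity and Mitra follows from a pathwise contraction and tail bounds for sums of independent, uncorrupted variables. Lemma~\ref{lem:dec} and the noise bound~\eqref{eq:noise} make no use of how the rewards are estimated, so they apply unchanged to any other reward estimator. The proof also shows that the particular form of the threshold is immaterial: any values $G_t\in[\rb,(C+2)\rb]$, including the constant $\rb$, give the same guarantee.

\end{document}
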